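# Sharp Accuracy of Single-Simulation Safety Margins Near Saddles and Limit Cycles via Close Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safety margin of a parameterized system is the distance from its parameter value to the boundary of the set of values for which it recovers from a given disturbance. Sensitivity-based algorithms for computing it see the model only along the trajectories they simulate. We ask how much one such trajectory reveals. We work near boundary points controlled by a hyperbolic equilibrium or limit cycle with one unstable direction and two unstable branches. We assume that one branch recovers and that the parameters cross the stable manifold transversally. Let $\rho$ be the amount by which the trajectory fails to close up at its closest return. For a $C^k$ system, $k\ge2$, the derivatives of order below $k$ along the trajectory determine the margin, among $C^k$-nearby systems, to a relative error of order exactly $\rho^{k-1}$. For $k=2$ an explicit formula attains this accuracy, given only a bound on the period of the controlling element. Iterating it along a ray converges locally with every order below $1+\nu/(1+\nu)$, where $\nu$ is the ratio of the slowest contraction rate to the expansion rate. A planar family shows that no deterministic algorithm based on such simulations can guarantee an order above $1+(k-1)\nu/(1+\nu)$ for $C^k$ systems.

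## I. Introduction

Whether a power system survives a fault depends on parameters that are never known exactly. Following Fisher [1], we call the set of parameter values that lead back to the desired stable equilibrium point (SEP) the *recovery region*. Its boundary is the *recovery boundary*, and the distance to that boundary is the *safety margin*.

Trajectory sensitivities grow near the recovery boundary, and they have long been used to locate it [2], [3]. Fisher and Hiskens [4] do so by finding roots of $G$, the reciprocal of the peak sensitivity. Local convergence guarantees for their algorithms are given in [1], without an order of convergence. Those guarantees assume that the controlling element is an equilibrium, that its eigenvalues are nonresonant, and that the peak is unique. Other approaches solve for the critical trajectory together with its limit set [5], land trajectories on the stable manifold of an edge state [6], or bisect with restarts along the boundary [7].

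The algorithms of [1], [4] never locate the controlling element. Everything they learn about the vector field comes from trajectories launched at chosen parameter values. This raises a question that we have not found in the literature: *how accurately does one simulation determine the safety margin, and how fast can any algorithm of this kind converge?*

In ordinary root finding, $k-1$ derivatives of a $C^k$ function at distance $d$ from a simple root determine the root to within $O(d^k)$. The answer here is different, because a recovering trajectory turns away before it reaches the controlling element. The part of the model that it never visits still affects the boundary.

We quantify this effect near boundary points controlled by a hyperbolic equilibrium or limit cycle with one unstable direction, under the branch and transversality conditions of Section IV. Let $d$ be the margin and $\rho$ the defect of the closest return of the trajectory.

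1. One simulation with first-order sensitivities gives the closest boundary point to within $O(\rho d)$ (Theorem 1). Only $C^2$ smoothness is needed, with no condition on resonances or peaks.
2. For every such $C^k$ system, the uncertainty in the margin left by one simulation is of order exactly $\rho^{k-1}d$ (Theorem 2).
3. The resulting iteration converges superlinearly along a ray, without backtracking (Theorem 3). Its limiting order is optimal for $C^2$ systems, even against deterministic algorithms that remember every earlier simulation (Theorem 4).

Several ingredients are borrowed. Close returns are a classical way to detect periodic orbits [8]. Our formula can be viewed as the stable-manifold targeting rule of Ott, Grebogi and Yorke [9], with the unknown orbit eliminated by taking a difference in time. The use of indistinguishable problems for lower bounds comes from information-based complexity [10], and optimal orders for scalar root finding go back to [11].

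Section II fixes notation and Section III explains why $G$ does not answer the question. Section IV states the results, Sections V and VI prove them, and Section VII concludes.

## II. Background

Let $J\subset\mathbb R^m$ be open and let $k\ge2$. The vector field $V:\mathbb R^n\times J\to\mathbb R^n$ and the post-disturbance initial condition $y:J\to\mathbb R^n$ are $C^k$. Let $\phi_{(t,p)}$ be the flow of $V_p=V(\cdot,p)$, assumed complete, and let $\Phi_t(x,p)=(\phi_{(t,p)}(x),p)$. The trajectory and its sensitivity are
$$x(t,p)=\phi_{(t,p)}(y(p)),\qquad \chi(t,p)=\frac{\partial x(t,p)}{\partial p}.$$

Each $V_p$ has a hyperbolic SEP $X^s_p$ depending continuously on $p$, with region of attraction (RoA) $W^s(X_p^s)$. The recovery region is the open set $R=\{p:y(p)\in W^s(X^s_p)\}$, and the safety margin is the Euclidean distance $d(p)=\operatorname{dist}(p,\partial R)$. The function studied in [1] is $G(p)=\inf_{t\ge0}\|\chi(t,p)\|_1^{-1}$, where $\|\cdot\|_1$ sums the absolute values of the entries.

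Let $X$ be a hyperbolic equilibrium or periodic orbit of $V_{p^*}$, with continuation $X_p$. Its *step map* $F$ is $\Phi_1$ in the first case. In the second case it is the first return map to $S\times J$, where $S$ is a small flat section transverse to $X$.

We say that $X$ has *type one* if the state derivative of $F$ at $X$ has exactly one eigenvalue $\mu$ outside the unit circle, counted with multiplicity, and $\mu>1$. Then $W^u(X)\setminus X$ has two components, called *branches*. The *saddle ratio* $\nu\in(0,\infty]$ is defined by letting $\mu^{-\nu}$ be the largest modulus of the other eigenvalues. If there are none, then $\nu=\infty$ and $\nu/(1+\nu)$ means $1$.

The following is a standard consequence of the stable manifold theorem with parameters [12].

**Proposition 1.** *Let $X$ have type one. Near $X$, the domain of $F$ has $C^k$ coordinates $(u,s,p)$, $u\in\mathbb R$, in which the local stable manifolds are $\{u=0\}$ and the local unstable manifolds are $\{s=0\}$. On a small box $Q=\{|u|,|s|,|p-p^*|\le\delta\}$,*
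$$F(u,s,p)=\big(a(u,s,p)\,u,\ A(u,s,p),\ p\big),$$
*where $a$ is $C^1$, $A(u,0,p)=0$, $1<a_-\le a\le a_+$, and $\|D_sA\|\le\kappa<1$. By the choice of $\delta$ and of the norm on $s$, the constants $a_+$ and $\kappa$ can be taken arbitrarily close to $\mu$ and $\mu^{-\nu}$.*

## III. Motivating Example

For $w\in\mathbb C$ consider
$$\dot w=(|w|^2-1)w+2\pi i\,w,\qquad y(p)=p\in(0,2),$$
modified for $|w|>2$ so as to be complete. The unit circle is a repelling cycle of period one, so $R=(0,1)$ and $d=1-p$. With $r=|w|$ and $\sigma=p^{-2}-1$,
$$r^{-2}=1+\sigma e^{2t},\qquad \frac{\partial r}{\partial p}=\frac{r(1-r^2)}{p(1-p^2)}.$$
For $p<1$ near $1$, it follows that $d/G=\Psi(\log\sigma)/(p(1+p))$, where
$$\Psi(\log\sigma)=\sup_{t\in\mathbb R}\ r(1-r^2)\,\big(|\cos2\pi t|+|\sin2\pi t|\big).$$

The function $\Psi$ has period $1/2$. It is not constant, because the two factors peak at the same time only for a discrete set of values of $\log\sigma$. Hence $G/d$ has no limit at the boundary. The Newton step $-G/G'$ is not asymptotic to $d$ either, since otherwise $\log(G/d)$ would have vanishing slope in $\log d$.

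The same simulation nevertheless contains the margin. Comparing the state and the sensitivity one period apart gives
$$\frac{w(1)-w(0)}{\chi(1)-\chi(0)}=\frac{-(e^2-1)d+O(d^2)}{(e^2-1)+O(d)}=-d+O(d^2).$$
Theorem 1 generalizes this quotient.

**Remark 1.** We do not use the $C^2$ extension of $G$ asserted in [1, Theorem 1], which can fail even at an equilibrium. For $\dot x=(1+p)x(1-x)$ and $y(p)=p>0$, one has $\chi=x(1-x)\big(t+1/(p(1-p))\big)$. Its maximum is $\frac14\big(1/p+\log(1/p)\big)+O(1)$, so $G(p)=4p-4p^2\log(1/p)+O(p^2)$.

## IV. Main Results

### A. Estimating the Closest Boundary Point from One Simulation

Fix $p^*\in J$.

**Assumption 1.** The point $y(p^*)$ lies in $W^s(X)$, where $X$ is a type one equilibrium or periodic orbit of $V_{p^*}$. One branch $W^+$ of $W^u(X)$ is contained in the RoA.

**Assumption 2.** At $(y(p^*),p^*)$, the graph of $y$ is transverse to $\bigcup_pW^s(X_p)\times\{p\}$.

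**Remark 2.** Both assumptions hold at the generic boundary points of [1, Theorem 1]. They also allow limit cycles, and they place no condition on the rest of the RoA boundary.

Choose the sign of $u$ so that $W^+$ corresponds to $u>0$. The trajectory of $p^*$ reaches a point of $Q$ with $u=0$ and $|s|<\delta/2$. Following nearby trajectories for the same time, or to the same crossing of $S$, defines a $C^k$ *entry map* $Y$ from a neighborhood of $p^*$ to $Q$. If $y(p^*)\in X$, we take the entry time to be zero for an equilibrium and less than one period for a cycle.

Let $H=u\circ Y$. Assumption 2 says that $\nabla H(p^*)\ne0$. Near $p^*$, put $\Sigma=\{H=0\}$, and call $R^+=\{H>0\}$ the *recovering side*. These objects are used only in the analysis.

The estimate has two inputs. One is a closed ball $U$ around $X^s_{p^*}$ inside its RoA. The other is a number $L\ge1$ which, if $X$ is a cycle, exceeds its period by more than one. Let $T(p)$ be the first time at which $x(t,p)\in U$, and define the *return defect*
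$$\rho(p)=\min\big\{|x(t+\tau,p)-x(t,p)|:\ 0\le t\le T(p),\ 1\le\tau\le L\big\}.$$

Let $(t_1,\tau)$ be any minimizer and put $t_2=t_1+\tau$. Let $\ell$ be a left eigenvector, for the eigenvalue of largest modulus, of the transition matrix $M=D\phi_{(\tau,p)}(x(t_1,p))$. Define
$$\alpha=\ell^\intercal\big(x(t_2,p)-x(t_1,p)\big),\qquad \gamma=\big(\chi(t_2,p)-\chi(t_1,p)\big)^\intercal\ell,\qquad \hat p(p)=p-\frac{\alpha\,\gamma}{|\gamma|^2}.\tag{1}$$
Thus $\hat p-p$ is the smallest parameter change that closes the return in its unstable direction, to first order. It involves only first derivatives of the model along the simulated trajectory.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Every $p\in R^+$ sufficiently close to $p^*$ lies in $R$ and has a unique closest point $\pi(p)\in\partial R$. The estimate (1) is well defined, and*
$$|\hat p(p)-\pi(p)|\le C\rho(p)\,d(p).$$
*Moreover, $\rho(p)\le C_\beta\, d(p)^\beta$ for every $0<\beta<\nu/(1+\nu)$.*

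### B. The Information Contained in One Simulation

Fix $p$. An *$\eta$-twin* of $V$ at $p$ is a $C^k$ family $\tilde V$ such that

- $\|\tilde V-V\|_{C^k}\le\eta$, and
- all derivatives of $\tilde V-V$ in state and parameter, of order at most $k-1$, vanish at $(x(t,p),p)$ for every $t\ge0$.

With the same $y$, a twin has the same trajectory at $p$ and the same sensitivities up to order $k-1$. Let $\tilde d(p)$ be its safety margin with respect to the continuation of the SEP.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $\eta_0,c,C>0$ such that the following hold for all $p\in R^+$ sufficiently close to $p^*$ and all $0<\eta\le\eta_0$.*

*(a) Every $\eta$-twin at $p$ satisfies $|\tilde d(p)-d(p)|\le C\eta\,\rho(p)^{k-1}d(p)$.*

*(b) Some $\eta$-twin at $p$ equals $V$ in a neighborhood of the whole trajectory and satisfies $d(p)-\tilde d(p)\ge c\,\eta\,\rho(p)^{k-1}d(p)$.*

**Remark 3.** By (b), every estimate computed from the simulation errs by at least $\frac c2\eta\rho^{k-1}d$ on $V$ or on one of its twins, even if it uses derivatives of all available orders. For $k=2$ and fixed $\eta$, formula (1) is therefore optimal up to a constant factor, at each system and each such $p$.

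### C. Algorithm and Optimal Order of Convergence

Let $\mathcal K$ be the set of unit vectors making an angle of at most $60^\circ$ with $-\nabla H(p^*)$. Given $p_0\in R^+$ and $e\in\mathcal K$, let $p^e$ be the first point of $\partial R$ on the ray from $p_0$ in direction $e$. Starting from $p^1=p_0$, iterate
$$p^{j+1}=p^j-\Big(1-\rho_j\log\frac1{\rho_j}\Big)\frac{\alpha_j}{\gamma_j^\intercal e}\,e,\tag{2}$$
where $\rho_j,\alpha_j,\gamma_j$ come from the simulation at $p^j$. The factor in parentheses shortens the step by slightly more than its possible error.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $p_0\in R^+$ be sufficiently close to $p^*$.*

*(a) For each $e\in\mathcal K$, the iterates (2) remain in $R$ and converge to $p^e$. For every $0<\beta<\nu/(1+\nu)$,*
$$|p^{j+1}-p^e|\le C_\beta|p^j-p^e|^{1+\beta}.$$
*The directions of $\hat p(p^j)-p^j$ converge to the unit normal $\mathbf n(e)$ of $\Sigma$ at $p^e$ that points out of $R^+$.*

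*(b) The map $e\mapsto\mathbf n(e)$ is a contraction of $\mathcal K$ with ratio $O(d(p_0))$. Its fixed point $e_0$ satisfies $p^{e_0}=\pi(p_0)$.*

Part (b) gives the safety margin in any parameter dimension: run (2), replace $e$ by the resulting normal, and repeat.

For the lower bound, a *simulation-based algorithm* is a deterministic rule producing parameter values $p^1,p^2,\dots$. Each value may depend on $y$ and on the germs of the vector field along all earlier trajectories. This includes bisection in $p$, the methods of [1], [4], and (2). It excludes methods that evaluate the model elsewhere, such as solving directly for $X$ or restarting from modified states.

Fix a smooth $f$ with bounded derivative such that $f(u)=u$ for $|u|\le1$, $f>0$ on $(0,2)$, $f(2)=0$ and $f'(2)<0$. For $0<\nu<\infty$, let
$$V^0(u,s)=(f(u),-\nu s),\qquad y(p)=(p,1),\qquad J=(-\tfrac12,\tfrac12),$$
with SEP $(2,0)$.

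**Theorem 4.** *Let $k\ge2$, $\eta>0$, and*
$$\omega=1+(k-1)\frac{\nu}{1+\nu}.$$
*For every simulation-based algorithm there is a $C^k$ field $V$ with $\|V-V^0\|_{C^k}\le\eta$ and the following properties. Its recovery boundary is a single point $p^*$, at which Assumptions 1 and 2 hold with saddle ratio $\nu$, and*
$$|p^j-p^*|\ge\exp(-C\omega^j)\quad\text{for all }j.$$

**Remark 4.** By Theorems 3 and 4, the supremum of the orders that can be guaranteed for $C^2$ systems with finite saddle ratio $\nu$ is exactly $1+\nu/(1+\nu)$. For $C^k$ systems, quadratic convergence cannot be guaranteed when $(k-2)\nu<1$. A single lightly damped mode at $X$ is enough to make $\nu$ small.

## V. Proof of Theorem 1

Throughout, $p\in R^+$ is close to $p^*$, and we write $d=d(p)$ and $\rho=\rho(p)$. Constants do not depend on $p$ or on step indices, and $\asymp$ denotes comparability up to such constants. We shrink $\delta$ so that the flow segments making up the steps from $Q$ stay away from $U$.

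Let $z(t)=(x(t,p),p)$ and $Z(t)=\partial z(t)/\partial p$. Define $z_i=F^i(Y(p))=(u_i,s_i,p)$ up to the first index $I$ with $u_I>\delta$, and put $P_i=\prod_{j<i}a(z_j)$. Then
$$u_i=H(p)P_i,\qquad |s_i|\le\kappa^i|s_0|,\qquad\sum_{j<i}P_j\le CP_i.\tag{3}$$

The set $E=\{(u,0,p^*):\delta\le u\le a_+\delta\}$ is a compact subset of the RoA. All trajectories from some neighborhood of $E$ therefore reach $U$ in bounded time and converge to the SEP. This persists under $C^1$-small perturbations of $V$.

**Lemma 1.** *We have $p\in R$ and $d\asymp H(p)$. The closest point $\pi(p)$ is unique, lies in $\Sigma$, and satisfies*
$$\pi(p)=p-\frac{H(p)\nabla H(p)}{|\nabla H(p)|^2}+O(d^2).\tag{4}$$

*Proof.* As $p\to p^*$, (3) shows that $I\to\infty$ and that $z_I$ approaches $E$. So $R^+\subset R$ near $p^*$. Points of $\Sigma$ do not recover, since their trajectories converge to the continuation of $X$. Hence the closest points of $\partial R$ and of the $C^2$ hypersurface $\Sigma$ coincide, and this point is unique for $p$ near $p^*$.

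We have $p-\pi(p)=d\,\nabla H(\pi(p))/|\nabla H(\pi(p))|$ and $H(p)=d\,|\nabla H(\pi(p))|+O(d^2)$. These give the remaining claims. ∎

**Lemma 2.** *There is $\delta_0>0$ such that, whenever $u_i\le\delta_0$, the derivatives with respect to $p$ satisfy*
$$|Dz_i|\le CP_i,\qquad\nabla u_i=P_i\big(\nabla H(p)+O(u_i)\big).$$
*Also $|Z(t)|\le CP_i$ during the step that ends at $z_i$, or during the entry segment if $i=0$.*

*Proof.* Suppose $|Dz_j|\le KP_j$ for $j<i$. Differentiating $u_i=H\prod_{j<i}a(z_j)$ and using (3) gives
$$\nabla u_i=P_i\nabla H+u_i\sum_{j<i}\frac{(Da(z_j)Dz_j)^\intercal}{a(z_j)}=P_i\big(\nabla H+O(Ku_i)\big).$$
If $K\delta_0\le1$, then $|\nabla u_j|\le C_1P_j$ for $j\le i$, with $C_1$ independent of $K$. The inequality $|Ds_{j+1}|\le\kappa|Ds_j|+C(|\nabla u_j|+1)$ then gives $|Ds_i|\le C_2P_i$, with $C_2$ independent of $K$. Taking $K=C_1+C_2+1$ closes the induction.

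The time at which $z_i$ is reached is the entry time plus the durations of the preceding steps. Its gradient is at most $C+C\sum_{j<i}|Dz_j|\le CP_i$. Flowing back from $z_i$ for a bounded time gives the bound on $Z(t)$. ∎

Let $N\ge0$ be the first index such that $z_N$ is reached at or after time $t_1$.

**Lemma 3.** *The following hold.*

*(a) $\rho\le C\operatorname{dist}(x(t,p),X_p)$ for $0\le t\le T(p)$, and $\rho\le C_\beta d^\beta$ for $0<\beta<\nu/(1+\nu)$.*

*(b) There are $x^\circ\in X_p$ and $\tau^\circ$ with $\phi_{(\tau^\circ,p)}(x^\circ)=x^\circ$ and $|x(t_1,p)-x^\circ|+|\tau-\tau^\circ|\le C\rho$.*

*(c) The index $N$ is defined and less than $I$. Moreover $|s_N|\le C\rho$ and $u_N\asymp dP_N\asymp\rho$. In particular $d\le C\rho$.*

*Proof.* (a) Up to time $T(p)$ the trajectory stays in a fixed compact set. Some time in $[1,L]$ returns every point of $X_p$ to itself, so the first bound follows from Lipschitz continuity of the flow. Applying it at the points $z_i$ gives
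$$c\rho\le u_i+|s_i|\le H(p)a_+^i+C\kappa^i\qquad(i\le I).\tag{5}$$
Write $\kappa=a_+^{-\nu'}$ and choose $i$ with $a_+^{i(1+\nu')}\asymp1/H(p)$. Then $\rho\le Cd^{\nu'/(1+\nu')}$. By Proposition 1, $\nu'$ can be taken arbitrarily close to $\nu$. This proves the second bound, since $\rho$, $d$ and $R^+$ do not depend on the box.

(b) Let $p\to p^*$, and let $(\bar x,\bar\tau)$ be a limit point of $(x(t_1,p),\tau)$. By (a), $\phi_{(\bar\tau,p^*)}(\bar x)=\bar x$. There are three possibilities along a subsequence.

- The time $t_1$ lies in the entry segment or in a step of bounded index. Then $\bar x\in W^s(X)$.
- It lies in a step of unbounded index before $z_I$. Then $\bar x\in X\cup W^+$ by (3).
- It lies after $z_I$. Then $\bar x$ is in the RoA but not in the interior of $U$.

The only stationary or periodic points in these sets are those of $X$. So $\bar x\in X$, and the third case does not occur.

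Let $x^\circ$ be the point of $X_p$ nearest to $x(t_1,p)$. Let $\tau^\circ=\tau$ for an equilibrium, and let $\tau^\circ$ be the multiple of the period of $X_p$ nearest to $\tau$ for a cycle. Then $v=x(t_1,p)-x^\circ$ and $\theta=\tau-\tau^\circ$ tend to zero. With $M^\circ=D\phi_{(\tau^\circ,p)}(x^\circ)$,
$$x(t_2,p)-x(t_1,p)=(M^\circ-\mathrm{Id})v+\theta V_p(x^\circ)+O(|v|^2+\theta^2).\tag{6}$$
For an equilibrium, $\theta=0$ and $M^\circ-\mathrm{Id}$ is invertible. For a cycle, $v\perp V_p(x^\circ)$, and $M^\circ-\mathrm{Id}$ is invertible modulo $V_p(x^\circ)$. In both cases the linear part of (6) is injective, uniformly by compactness. Hence $|v|+|\theta|\le C\rho$.

(c) The point $z_N$ is reached from $z(t_1)$ in bounded time, so (b) gives $u_N+|s_N|\le C\rho$. In particular $N<I$. For fixed $j$, (5) gives
$$c\rho\le u_{N+j}+|s_{N+j}|\le a_+^ju_N+C\kappa^j\rho.$$
Choosing $j$ with $C\kappa^j\le c/2$ yields $u_N\ge c'\rho$. Finally, $u_N=H(p)P_N\asymp dP_N$. ∎

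*Proof of Theorem 1.* By Lemmas 1 and 3, it remains to analyze (1).

Let $\Pi$ carry points near $z(t_1)$ along the flow to points near $z_N$. It is a fixed-time map for an equilibrium and a local hitting map for a cycle. Put $h=u\circ\Pi$. The flight time is bounded, so $h$ has uniformly bounded $C^2$ norm on a ball of fixed radius about $z(t_1)$. This ball contains $z^\circ=(x^\circ,p)$. By construction,
$$h(z(t_1))=u_N,\qquad Dh(z(t_1))Z(t_1)=\nabla u_N^\intercal,\qquad h(z^\circ)=0.$$

The zero set of $h$ near $z^\circ$ is the local stable manifold of the family $X_p$. Its tangent space at $z^\circ$ is invariant under $D\Phi_{\tau^\circ}(z^\circ)$. Therefore
$$Dh(z^\circ)D\Phi_{\tau^\circ}(z^\circ)=\mu^\circ Dh(z^\circ),\tag{7}$$
where $\mu^\circ$ is the unstable eigenvalue of $M^\circ$. It is simple, bounded, and bounded away from $1$, and all other eigenvalues of $M^\circ$ have modulus at most $1$. The vector $\ell^\circ=D_xh(z^\circ)^\intercal$ is a left eigenvector for $\mu^\circ$. It satisfies $|\ell^\circ|\asymp1$ and $\ell^{\circ\intercal}V_p(x^\circ)=0$.

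By Lemma 3(b), $D\Phi_\tau(z(t_1))-D\Phi_{\tau^\circ}(z^\circ)=O(\rho)$. So $M$ has a simple real eigenvalue of largest modulus. Since $\hat p$ does not depend on the scaling of $\ell$, we may assume $\ell=\ell^\circ+O(\rho)$.

By (6) and Taylor's theorem for $h$,
$$\alpha=(\mu^\circ-1)\ell^{\circ\intercal}v+O(\rho^2)=(\mu^\circ-1)u_N+O(\rho^2).$$
Since $u_N\asymp\rho$, this gives
$$\alpha=(\mu^\circ-1)P_N\,H(p)\,\big(1+O(\rho)\big).\tag{8}$$

Next, $Z(t_2)=D\Phi_\tau(z(t_1))Z(t_1)$, and the parameter block of $Z(t_2)-Z(t_1)$ is zero. Using (7) and the bound $|Z(t_1)|\le CP_N$ from Lemma 2,
$$\begin{aligned}\gamma^\intercal&=Dh(z^\circ)\big(Z(t_2)-Z(t_1)\big)+O(\rho P_N)\\&=(\mu^\circ-1)Dh(z^\circ)Z(t_1)+O(\rho P_N)\\&=(\mu^\circ-1)\nabla u_N^\intercal+O(\rho P_N).\end{aligned}$$
Lemma 2 now yields
$$\gamma=(\mu^\circ-1)P_N\big(\nabla H(p)+O(\rho)\big).\tag{9}$$

In particular $\gamma\neq0$. The unknown factor $(\mu^\circ-1)P_N$ cancels in (1), which leaves
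$$\hat p=p-\frac{H(p)\nabla H(p)}{|\nabla H(p)|^2}+O(\rho d).$$
Comparing with (4) and using $d\le C\rho$ completes the proof. ∎

## VI. Proofs of Theorems 2–4

Let $\tilde V$ be an $\eta$-twin at $p$. Constants below are also independent of $\eta\le\eta_0$ and of the twin. Define $\tilde F$ and $\tilde Y$ using the same times or section, and the same coordinates, as for $V$.

Taylor's theorem bounds $|\tilde V-V|$ by $C\eta$ times the $k$th power of the distance to the trajectory $z(\cdot)$. Over one step, the orbit of a point $z$ stays within $C|z-z_i|$ of the orbit of $z_i$. Gronwall's inequality and transversality to the section then give, for $z\in Q$ and $i<I$,
$$|\tilde F(z)-F(z)|\le C\eta|z-z_i|^k,\qquad|\tilde Y(q)-Y(q)|\le C\eta|q-p|^k.\tag{10}$$

For $|q-p|\le2d$, write $\tilde z_i=\tilde F^i(\tilde Y(q))=(\tilde u_i,\tilde s_i,q)$ and $\tilde P_i=\prod_{j<i}a(\tilde z_j)$. For small $\eta_0$, the map $\tilde F$ preserves the condition $|s|\le\delta$ on $Q$. We say that $q$ *exits positively* or *negatively* if its orbit first leaves $Q$ with $u>\delta$ or $u<-\delta$, respectively.

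**Lemma 4.** *There is $K_0$ such that the following hold for $|q-p|\le2d$.*

*(a) The points $\tilde z_0,\dots,\tilde z_N$ lie in $Q$. Moreover $d\tilde P_N\asymp\rho$, $|\tilde u_N|+|\tilde s_N|\le C\rho$, and*
$$\tilde u_N=\tilde P_N\big(H(q)+O(\eta\rho^{k-1}d)\big).$$

*(b) If $H(q)\ge K_0\eta\rho^{k-1}d$, then $q$ recovers under $\tilde V$. If $H(q)\le-K_0\eta\rho^{k-1}d$, then $q$ exits negatively.*

*(c) If $q$ exits negatively, then some point of the segment $[p,q]$ does not recover under $\tilde V$.*

*Proof.* (a) We show by induction that $D_i:=|\tilde z_i-z_i|\le KdP_i$ for $i\le N$, for a suitable constant $K$. Assume this for $j<i$. Since $dP_N\asymp\rho\to0$, the points $\tilde z_j$ lie in $Q$, and
$$|\log(\tilde P_i/P_i)|\le C\sum_{j<i}D_j\le CK\rho\le\log2$$
for $p$ near $p^*$. By (10), $\tilde u_{j+1}=a(\tilde z_j)\tilde u_j+O(\eta D_j^k)$. Since $k\ge2$, summing gives
$$\frac{\tilde u_i}{\tilde P_i}=H(q)+O\Big(\eta d^k+\eta\sum_{j<i}\frac{(KdP_j)^k}{P_j}\Big)=H(q)+O(\eta K^k\rho^{k-1}d).\tag{11}$$
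For $p$ near $p^*$ we have $K^k\rho^{k-1}\le1$. As $|H(q)|\le Cd$, it follows that $|\tilde u_i-u_i|\le C_1dP_i$, with $C_1$ independent of $K$. Also
$$|\tilde s_{j+1}-s_{j+1}|\le\kappa|\tilde s_j-s_j|+C\big(|\tilde u_j-u_j|+d+D_j^k\big),$$
and $D_j^k\le CdP_j$ with $C$ independent of $K$. Hence $|\tilde s_i-s_i|\le C_2dP_i$, again with $C_2$ independent of $K$. Taking $K=C_1+C_2+2$ closes the induction. The claims follow from these bounds and (11) at $i=N$.

(b) By (a), there is a constant $B$ with $|\tilde s_N|\le B\rho$. Fix $\vartheta>0$ with $a_--\vartheta>1$ and $\kappa+\vartheta\le1$. Consider points $z=(u,s,q)\in Q$ satisfying
$$|u|\ge K_1\eta\rho^k,\qquad|s|\le|u|+B\rho.\tag{12}$$
For these points, (10) with $i=N$ gives
$$|\tilde F(z)-F(z)|\le C\eta(|u|^k+\rho^k)\le\vartheta|u|,$$
provided $K_1$ is large and $\eta_0$ is small. So $\tilde F$ preserves (12) and the sign of $u$, and it multiplies $|u|$ by at least $a_--\vartheta$.

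If $|H(q)|\ge K_0\eta\rho^{k-1}d$ with $K_0$ large, then by (a) the point $\tilde z_N$ satisfies (12), and $\tilde u_N$ has the sign of $H(q)$. The orbit therefore exits with that sign. Since $|\tilde s_{i+1}|\le\kappa|\tilde s_i|+C\eta$, it exits with $|s|\le C(\rho+\eta)$. A positive exit thus occurs within $C(\rho+\eta)$ of $E$, and $q$ recovers.

(c) A point of $Q$ with $|u|=\delta$ is mapped to a point with $|u|>\delta$ and the same sign of $u$. So the parameters that exit positively and those that exit negatively form disjoint open sets. The orbit of $p$ is unchanged, so $p$ exits positively. By connectedness, some parameter in $[p,q]$ never exits, and its trajectory never reaches $U$. ∎

*Proof of Theorem 2.* (a) Near $p^*$, the function $H$ is comparable to the signed distance to $\Sigma$. By Lemma 4(b), every $q$ with $|q-p|<(1-C\eta\rho^{k-1})d$ recovers under $\tilde V$, if $C$ is large. On the ray from $p$ through $\pi(p)$, the point at distance $(1+C\eta\rho^{k-1})d$ exits negatively. Lemma 4(c) gives a nonrecovering point within that distance.

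(b) We perturb $V$ in the region that the trajectory does not visit. Let $\psi_0\ge0$ be smooth, equal to $1$ where $|u|+|s|\le1$, and equal to $0$ where $|u|+|s|\ge2$.

- For an equilibrium, let $\psi=\psi_0\big((u,s)/(c_0\rho)\big)$. Let $\xi$ be an unstable eigenvector pointing toward $u>0$.
- For a cycle, choose a short arc of $X$ disjoint from $S$ and from the entry segment. Near the arc, use as coordinates the previous crossing $(u,s,q)$ of the section and the time elapsed since then. Let $\psi$ be $\psi_0\big((u,s)/(c_0\rho)\big)$ times a fixed bump in the elapsed time. Let $\xi$ be a constant vector along which the $u$-coordinate of the next crossing has positive derivative on the whole arc.

In both cases multiply $\psi$ by a fixed parameter cutoff equal to $1$ near $p^*$, and put
$$\tilde V=V-c_1\eta\rho^k\psi\,\xi.$$
For small $c_0$, Lemma 3(a) shows that the support of $\psi$ misses the trajectory of $p$ up to time $T(p)$. Afterwards the trajectory stays a fixed distance from $X$. The $C^k$ norm of $\rho^k\psi$ is bounded. So for small $c_1$, the field $\tilde V$ is an $\eta$-twin that equals $V$ near the whole trajectory. It also satisfies $\tilde Y=Y$ near $p^*$ and $|\tilde F-F|\le C\eta\rho^k$.

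Let $\tilde z(t)$ be the perturbed flow over one step from $z\in Q$. Let $\Pi_t$ complete that step using the unperturbed flow. Differentiating $u(\Pi_t(\tilde z(t)))$ in $t$ gives
$$b(z):=u(\tilde F(z))-a(z)u=-c_1\eta\rho^k\int\psi(\tilde z(t))\,D_x(u\circ\Pi_t)(\tilde z(t))\,\xi\,dt.$$
The factor $D_x(u\circ\Pi_t)\,\xi$ is bounded below by a positive constant on the support of $\psi$. Hence $b\le0$ on $Q$. Furthermore, there are $c_2,c_3>0$ such that, for parameters near $p^*$,
$$b(z)\le-c_2\eta\rho^k\quad\text{whenever }|u|+|s|\le c_3\rho.\tag{13}$$

Take $q\in[p,\pi(p)]$ at distance $\varepsilon\eta\rho^{k-1}d$ from $\pi(p)$, so that $0<H(q)\le C\varepsilon\eta\rho^{k-1}d$. Using Lemma 4(a), fix $j$ independent of $p$ and $\varepsilon$ such that $\kappa^j|\tilde s_N|\le c_3\rho/4$.

Suppose that $\tilde u_i\ge0$ for all $i\le N+j+1$. Since $b\le0$, we have $\tilde u_i\le\tilde P_iH(q)$, and so
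$$0\le\tilde u_{N+j}\le Ca_+^j\varepsilon\eta\rho^k,\qquad|\tilde s_{N+j}|\le c_3\rho/4+C\eta\rho^k.$$
Thus (13) applies at $\tilde z_{N+j}$, and
$$\tilde u_{N+j+1}\le\big(Ca_+^{j+1}\varepsilon-c_2\big)\eta\rho^k.$$
This is negative for a small fixed $\varepsilon$, a contradiction.

So some $\tilde u_i$ is negative before the orbit leaves $Q$. From then on $\tilde u_{i+1}\le a_-\tilde u_i$, and $q$ exits negatively. Lemma 4(c) gives $\tilde d\le|q-p|=d-\varepsilon\eta\rho^{k-1}d$. ∎

*Proof of Theorem 3.* (a) Near $p^*$ we have $e^\intercal\nabla H\le-c$ for all $e\in\mathcal K$. So the ray meets $\Sigma$ exactly once near $p^*$, at $p^e$.

Suppose $p^j\in[p_0,p^e)$, and put $r_j=|p^j-p^e|\asymp d(p^j)$. Then $H(p^j)=-r_j\,e^\intercal\nabla H(p^j)+O(r_j^2)$. By (8), (9) and $r_j\le C\rho_j$,
$$-\frac{\alpha_j}{\gamma_j^\intercal e}=r_j\big(1+O(\rho_j)\big).$$
Therefore
$$p^e-p^{j+1}=r_j\rho_j\Big(\log\frac1{\rho_j}+O(1)\Big)e.$$
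For $p_0$ near $p^*$ the coefficient of $e$ lies in $(0,r_j/2)$. So $p^{j+1}\in[p_0,p^e)\subset R$, and the iterates converge to $p^e$. Lemma 3(a) gives the rate, with the logarithm absorbed by applying it with a slightly larger $\beta$. The claim about directions follows from (8) and (9).

(b) Write $p^e=p_0+r(e)e$. Differentiating $H(p^e)=0$ shows that $r$ and its derivative are $O(d(p_0))$. So $e\mapsto p^e$ is $O(d(p_0))$-Lipschitz on $\mathcal K$. The unit normal of $\Sigma$ is Lipschitz and lies in $\mathcal K$ near $p^*$, which proves the contraction property. The direction of $\pi(p_0)-p_0$ is normal to $\Sigma$ at $\pi(p_0)$, so it is the fixed point. ∎

*Proof of Theorem 4.* Fix a nonzero smooth $\psi\ge0$ supported in $(\frac12,1)$. Fix a smooth $\zeta$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put $c_0=\nu^{-1}\int_0^1s^{1/\nu-1}\psi(s)\,ds$. For a small $\eta'>0$ and $r_1=\frac14$, define recursively
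$$\Delta_j=c_0\eta'2^{-j}r_j^{k+1/\nu},\qquad r_{j+1}=\min\big\{r_j/2,\ (\Delta_j/8)^{\nu/(1+\nu)}\big\}.$$
For $\sigma\in\{0,1\}^{\mathbb N}$, let
$$V^\sigma=\Big(f(u)-\sum_j\sigma_jB_j(u,s),\ -\nu s\Big),\qquad B_j=\eta'2^{-j}r_j^k\,\zeta(u/r_j)\,\psi(s/r_j).$$
Since $\|B_j\|_{C^k}\le C\eta'2^{-j}$, each $V^\sigma$ is $C^k$ and lies within $\eta$ of $V^0$ for small $\eta'$. The origin is a saddle with eigenvalues $1$ and $-\nu$. Its unstable branch $(0,2)\times\{0\}$ lies in the RoA.

*The recovery boundary.* Every simulated trajectory has $s(t)=e^{-\nu t}$. Define
$$u^\sigma(t)=\sum_j\sigma_j\eta'2^{-j}r_j^k\int_t^\infty e^{t-t'}\psi(e^{-\nu t'}/r_j)\,dt'.$$
When $s(t)\le r_j$, only terms of index at least $j$ contribute, so $|u^\sigma(t)|\le C\eta'r_j^k\le r_j/2$. Thus $\zeta=1$ wherever a bump acts on this curve. It follows that $(u^\sigma(t),s(t))$ is a solution converging to the origin. Its parameter value is
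$$p^\sigma=u^\sigma(0)=\sum_j\sigma_j\Delta_j.$$

Consider the solution with any other parameter $p$. While $|u|\le1$, the difference $w=u-u^\sigma$ satisfies $\dot w=(1+\theta(t))w$, where $|\theta(t)|\le\sum_j\sup_u|\partial_uB_j(u,s(t))|$. Each bump acts for a time of at most $(\log2)/\nu$, so $\int|\theta|\,dt\le C\eta'\le\log2$. Hence
$$|u(t)-u^\sigma(t)|\ge\tfrac12|p-p^\sigma|\,e^t\quad\text{while }|u|\le1.\tag{14}$$
Once $|u|$ reaches $1$, it stays at least $1$. Therefore $R=\{p\in J:p>p^\sigma\}$. The stable manifold is a graph over $s$ while $y$ moves only $u$, so Assumptions 1 and 2 hold at $p^\sigma$.

*The choice of $\sigma$.* Write $\sigma^{(j)}=(\sigma_1,\dots,\sigma_j,0,0,\dots)$. Suppose that $\sigma_1,\dots,\sigma_{j-1}$ have been chosen so that the first $j-1$ simulations return the same data for every continuation. Then $p^j$ is also the same for every continuation. The two choices of $\sigma_j$ give values of $p^{\sigma^{(j)}}$ that differ by $\Delta_j$. Choose one with
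$$|p^j-p^{\sigma^{(j)}}|\ge\Delta_j/2.$$

When $s(t)\le r_{j+1}$, we have $u^{\sigma^{(j)}}(t)=0$ and $e^t\ge r_{j+1}^{-1/\nu}$. By (14), the trajectory of $p^j$ under $V^{\sigma^{(j)}}$ then satisfies
$$|u(t)|\ge\min\big\{1,\ \tfrac14\Delta_jr_{j+1}^{-1/\nu}\big\}\ge2r_{j+1}.$$
So it misses the closed set $\{|u|\le r_{j+1},\ 0\le s\le r_{j+1}\}$, which contains the supports of all later bumps. The $j$th simulation therefore returns the same germs for every continuation, and the induction proceeds.

*The rate.* Since $\Delta_{i+1}\le\Delta_i/8$, the resulting field $V^\sigma$ satisfies
$$|p^j-p^\sigma|\ge\Delta_j/2-\Delta_j/7\ge\Delta_j/4.$$
Finally, $\frac{\nu}{1+\nu}\big(k+\frac1\nu\big)=\omega$, so the recursion gives
$$\log(1/r_{j+1})\le\omega\log(1/r_j)+Cj.$$
As $\omega>1$, we obtain $\log(1/r_j)\le C\omega^j$, and hence $\Delta_j/4\ge\exp(-C\omega^j)$. ∎

## VII. Conclusion

Near a transversally crossed boundary point controlled by a type one equilibrium or limit cycle with a recovering branch, one observable quantity governs what a simulation reveals about the safety margin. That quantity is the return defect $\rho$. Among nearby $C^k$ systems, the relative uncertainty is of order exactly $\rho^{k-1}$. For $k=2$, the quotient (1) attains this accuracy without locating the controlling element, and its iteration along a ray reaches every order below the optimal value $1+\nu/(1+\nu)$.

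These results are local, and their constants depend on the system. For $k\ge3$ we have determined the accuracy of one simulation and bounded the possible order of convergence, but we have not given an explicit formula that attains them. Controlling elements with several unstable directions are not covered.
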